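# Computational Barriers to Accurate and Interpretable Sentencing Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The saturated mechanistic sentencing (SMS) model of Jin, Zheng and Guo applies some sentencing features multiplicatively and the others additively. Its accuracy guarantees come from expanding the product into exponentially many regressors. We ask whether the best possible accuracy can be approached in polynomial time, and give three answers. First, with $m$ features of each kind and $T$ cases, regret $O(m(m+\log T))$ is statistically attainable, and regret $O(m\log(mT))$ is efficiently attainable if either kind of feature is absent. Second, as our main result, the two kinds together defeat every polynomial-time predictor, unless Learning With Errors in dimension $n$ can be solved in time $2^{O(\sqrt n\log n)}$. Regret $\mathrm{poly}(m)T^{1/2-\delta}$ is then impossible under Gaussian noise, and regret $\mathrm{poly}(m)T^{1-\delta}$ is impossible under another fixed log-concave noise. This holds with i.i.d. cases, constant parameters, known noise and a correctly specified model. Third, when the factors stay in a bounded range, any fixed accuracy gap can be reached in polynomial time. A predictor that must announce its sentencing weights cannot do so unless $\mathrm{NP}=\mathrm{RP}$.

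## 1 Introduction

Chinese sentencing guidelines prescribe a calculation. A baseline sentence is multiplied by one factor for each conviction-related feature, and is then adjusted by the sum of the percentages attached to the remaining features. Jin, Zheng and Guo [1], refining [2], turned this rule into the saturated mechanistic sentencing (SMS) model. They sought an adaptive predictor that is cheap to run, legally interpretable, and nearly as accurate as a predictor that knows the true weights, without assumptions on how the cases are distributed. Three questions about this goal remain.

Firstly, the available guarantees treat the model as a saturated linear regression, obtained by multiplying out the product. For such regressions, Zhang and Guo [3] proved logarithmic regret without excitation. However, the expanded dimension is exponential in the number of conviction-related features. Dai et al. [4] report dimension 565,248 for thirteen such features, and abandon Newton-type methods for that reason. The model itself has only linearly many weights, so one may hope that a better algorithm would keep the guarantee at polynomial cost. The same question arises for other additive–multiplicative models, such as Cox–Aalen regression [5].

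Secondly, the lower bounds that we know of do not answer this question. Cryptographic hardness has been proved for periodic links [6], for networks with a growing number of neurons [7], and for noise that depends on the input in an unknown way [8]. Gaps caused by rare events [9] or vanishing moments [10] have been proved for restricted classes of algorithms. The SMS mean depends on just two linear forms and is increasing in each of them, and the noise is known.

Thirdly, an estimate in the expanded space need not correspond to any sentencing weights. Dai et al. [4] read weights off selected coordinates and refine them, but their guarantee concerns the expanded predictor. Requiring a particular representation can make learning hard [11, 12]. Whether legal interpretability has such a cost was unknown.

Our contributions are as follows.

- We prove that no polynomial-time predictor of any form can keep the regret guarantee, under a subexponential Learning With Errors (LWE) assumption. For one fixed noise law, no polynomial number of cases brings it within $m^{-\delta}$ of the best accuracy (Theorem 2.5).
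- We locate the difficulty in the combination of the two rules. Either rule alone is easy, and few cases suffice when computation is free. Bounded factors permit any fixed accuracy gap in polynomial time (Theorem 2.4). These upper bounds use standard methods.
- We prove that, even with bounded factors, interpretability costs a constant amount of accuracy unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 2.8).

Section 2 gives the model, an algorithm and the main theorems. Section 3 constructs the hard dataset, and Section 4 concludes. All proofs are in Appendix A.

## 2 Sentence Length Prediction

### 2.1 Saturated Mechanistic Sentencing Model

A case is a triple $X=(a,z,v)$. Here $a\in[6,36]$ is the baseline sentence in months, and $z,v\in\{0,1\}^m$ list the conviction-related and the other features. For $\vartheta=(p,q,\eta)$, put

$$
f_\vartheta(X)=a\,\underbrace{\prod_{i=1}^m\big(1+p_iz^{(i)}\big)}_{Z}\;\underbrace{\Big(1+\eta+\sum_{j=1}^m q_jv^{(j)}\Big)}_{A},
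\qquad
y_{k+1}=S\big(f_\vartheta(X_k)+\varepsilon_{k+1}\big),
\tag{1}
$$

where $S$ clips to the statutory range $[6,36]$. This is the minor-injury model of [1] with a known baseline and a constant parameter. Lower bounds for (1) therefore also hold for the full model. We write $f_k$, $Z_k$ and $A_k$ for the values at $X_k$.

### 2.2 Algorithm Design

**Notations and Assumptions.** The $\sigma$-algebra $\mathcal F_k$ contains everything known just before $y_{k+1}$ is revealed, including the predictor's randomness. Let $I=[20,22]$, let $\pi_I$ denote clipping to $I$, and let $\|u\|_V^2=u^\top Vu$. Throughout, $m,T\ge2$.

**Assumption 2.1.** The case $X_k$ is $\mathcal F_k$-measurable. The weights satisfy $p_i\in[-\frac12,1]$ and $\eta,q_j\in[-1,1]$, and $f_k\in I$ for all $k$.

Thus both factors are positive, and the noiseless sentence lies well inside the statutory range.

**Assumption 2.2.** The noise $\varepsilon_{k+1}$ is independent of $\mathcal F_k$. Its density $h$ is known and is one of the following:

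- **(G)** the Gaussian density $N(0,11.70)$ fitted in [1];
- **(P)** the plateau density $h(x)=\frac1{40}\exp\big(-\frac12\max\{|x|-18,0\}\big)$.

Both densities are symmetric, log-concave and positive. These instances satisfy all four assumptions of [1].

**Assumption 2.3 (LWE).** Let $Q$ be the least prime above $n^3$. Let $\chi$ be the law on $\mathbb Z$ with masses proportional to $e^{-j^2/(cn)}$, for a fixed large constant $c$, and draw $s\sim\chi^n$. An LWE sample is $(\alpha,\langle\alpha,s\rangle+e \bmod Q)$, with $\alpha$ uniform in $\mathbb Z_Q^n$ and $e\sim\chi$ independent. No randomized algorithm running in time $2^{O(\sqrt n\log n)}$ distinguishes a stream of such samples from a uniform stream, with error probability at most $1/3$, for all large $n$.

This is a weak form of the usual subexponential assumption, which excludes time $2^{O(n^\gamma)}$ for every $\gamma<1$; see [8]. Drawing the secret from $\chi^n$ does not make the problem easier [13], and its hardness is supported by reductions from worst-case lattice problems [14].

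Let $P_f$ be the law of $S(f+\varepsilon)$ and $G(f)$ its mean. For $f\in I$, define

$$
r(t,f)=\mathbb E_{y\sim P_f}\frac{|y-t|}{y},\qquad \psi(f)=\arg\min_{t\in[6,36]}r(t,f).
$$

Thus $\psi(f)$ is the median of $P_f$ reweighted by $1/y$, as in [15].

Our efficient upper bounds use a variant of the Newton-type recursions in [3, 16], with the projection of [17].

**Algorithm 1** (Projected Newton-type predictor)

*Input:* nonzero regressors $\phi_k\in\mathbb R^N$ computed from $X_k$, a bound $B\ge1$, and a scale $\lambda\in\{\mathrm{id},\ln\}$.

*Initialize* $\hat\theta_1=0$ and $V_0=B^{-2}I_N$. For $k=1,2,\dots$:

1. Let $\theta_k'$ be the $\|\cdot\|_{V_{k-1}}$-projection of $\hat\theta_k$ onto $\{\theta:\phi_k^\top\theta\in\lambda([19,23])\}$.
2. Put $\hat f_k=\lambda^{-1}(\phi_k^\top\theta_k')$ and predict $\hat y_{k+1}=\psi(\pi_I(\hat f_k))$.
3. Put $V_k=V_{k-1}+\phi_k\phi_k^\top$ and $\hat\theta_{k+1}=\theta_k'+3V_k^{-1}\phi_k\big(y_{k+1}-G(\hat f_k)\big)$.

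### 2.3 Main Theorems

A predictor is given $m$ and $T$, and outputs $\hat y_{k+1}\in[6,36]$ after seeing $X_k$ and all earlier cases and sentences. It is *efficient* if it runs in randomized time $\mathrm{poly}(m,T)$. As in [1], its relative accuracy is

$$
RA(T)=1-\frac1T\sum_{k=1}^T\frac{|y_{k+1}-\hat y_{k+1}|}{y_{k+1}}.
$$

Let $RA^*(T)$ be the accuracy of the predictions $\psi(f_k)$. No predictor has larger expected accuracy. (The benchmark $S(f_k)$ in [1] minimizes absolute error, because the denominator is treated there as a fixed weight.) Define

$$
\mathrm{Reg}(T)=T\,\mathbb E\big[RA^*(T)-RA(T)\big].
$$

By Lemma A.1, up to absolute constant factors,

$$
\mathrm{Reg}(T)\asymp\sum_{k=1}^T\mathbb E\big(\hat y_{k+1}-\psi(f_k)\big)^2.
\tag{2}
$$

We first record what can be achieved.

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold.*

1. *Some predictor, not necessarily efficient, has $\mathrm{Reg}(T)=O(m(m+\log T))$.*
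2. *If $z_k\equiv0$ or $v_k\equiv0$, then Algorithm 1 with $N=O(m)$ has $\mathrm{Reg}(T)=O(m\log(mT))$.*
3. *Let $\kappa\ge2$ and $0<\epsilon<1$. If $Z_k\in[1/\kappa,\kappa]$ for all $k$, then Algorithm 1 with $N=m^{O(\log(\kappa/\epsilon))}$ has $\mathrm{Reg}(T)\le\epsilon T$ once $T\ge m^{O(\log(\kappa/\epsilon))}$.*

Our main result is that the first guarantee cannot be made efficient.

**Theorem 2.5.** *Let Assumption 2.3 hold. Fix an integer $C\ge4$, a number $\delta>0$ and any efficient predictor, and put $T=m^C$. For each of the two noise laws and infinitely many $m$, there is an instance satisfying Assumptions 2.1 and 2.2, with i.i.d. cases and $1\le Z_k\le T^2$, on which*

$$
\mathrm{Reg}(T)\ge
\begin{cases}
\sqrt T/m^{2} & \text{under (G)},\\
T/m^{\delta} & \text{under (P)}.
\end{cases}
$$

*In particular, no efficient predictor guarantees regret $\mathrm{poly}(m)T^{1/2-\delta}$ under (G), or $\mathrm{poly}(m)T^{1-\delta}$ under (P).*

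**Remark 2.6.** Under (P), unlimited computation leaves an accuracy gap of $O(m^{2-C})$ after $m^C$ cases, while efficient computation leaves a gap of $m^{-\delta}$. The only facts about the metric used in the proof are (2) and that $\psi$ is increasing and bi-Lipschitz. The theorem therefore also holds for the mean-square regret $\sum_k\mathbb E(\hat y_{k+1}-G(f_k))^2$ studied in [3, 4].

Part 3 of Theorem 2.4 offers a way out when the factors are bounded. It gives up the sentencing weights, and the last theorem shows that this is unavoidable.

**Definition 2.7.** A predictor is *interpretable* if, before seeing $X_k$, it announces rational weights $\hat\vartheta_k$ and fixes a nondecreasing map $\Psi_k:\mathbb R\to[6,36]$, and then predicts $\Psi_k(f_{\hat\vartheta_k}(X_k))$. The weights are otherwise unrestricted.

**Theorem 2.8.** *There is a constant $\epsilon_0>0$ with the following property, for either noise law and any polynomial $T=T(m)$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient interpretable predictor guarantees $\mathrm{Reg}(T)\le\epsilon_0T$ under Assumptions 2.1 and 2.2 for all large $m$. This holds even when the cases are i.i.d., each has at most four active features, and $Z_k,A_k\in[\frac12,2]$.*

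## 3 Hard Dataset Construction

This section describes the instances behind Theorem 2.5. We first define them, and then state how they are produced from LWE samples.

### 3.1 Dataset Overview

Fix $C\ge4$ and an integer $d\ge1$, with $d=1$ under (G). Let $\tau\in(0,\frac12]$ be the constant of Lemma A.3. For $n$ sufficiently large in terms of $C$ and $d$, put

$$
K=3C+4,\quad g=\lceil\sqrt{Kn}\,\rceil,\quad m=n^{6dg},\quad T=m^C,\quad \mu=n^{-(K+5)g},\quad \beta=n^{-(K-3)dg}.
\tag{3}
$$

Then $m$, $T$, $1/\mu$ and $1/\beta$ are all $2^{O(\sqrt n\log n)}$. Moreover, $T\beta^2=n^{-2dg}\to0$ and $\mu T\to\infty$.

Choose a prime in $(g^2,2g^2]$. Let $M\in\mathbb Z^{g^2\times n}$ have as its $(i,j)$ entry the least nonnegative residue of $i^{j-1}$ modulo that prime. Any $n$ rows of $M$ form an invertible Vandermonde matrix modulo the prime, so they are linearly independent over $\mathbb R$. Split $M$ into blocks $M_1,\dots,M_g$ of $g$ rows each.

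Call $s\in\mathbb Z^n$ *short* if $\|s\|_1\le n^2$. For short $s$, put $w_l=M_ls$, so that $\|w_l\|_\infty\le n^4$. Let $x=(x_1,\dots,x_g)\in(\mathbb R^g)^g$ be standard Gaussian, and define

$$
t_l=n^K\langle w_l,x_l\rangle,\qquad
\Phi(x)=\operatorname{Re}\prod_{l=1}^g(1-\mathrm it_l)^{-d},\qquad
F(x)=21+\tau\Phi(x).
\tag{4}
$$

Note that $|\Phi|\le1$. The connection with sentencing is the identity

$$
F(x)=21\cdot\prod_{l=1}^g\frac1{(1+t_l^2)^d}\cdot
\Big[\prod_{l=1}^g(1+t_l^2)^d+\frac{\tau}{21}\operatorname{Re}\prod_{l=1}^g(1+\mathrm it_l)^d\Big].
\tag{5}
$$

The bracket is a polynomial of degree at most $2dg$ in $s$, so the additive rule can express it. Each factor in front depends on only one block $w_l$, which has fewer than $m$ possible values. The multiplicative rule can therefore express their product.

**Proposition 3.1.** *There is a map $x\mapsto X(x)$ to cases with baseline $21$, computable in time $\mathrm{poly}(m)$ without knowledge of $s$, such that every short $s$ has a parameter $\vartheta(s)$ with the following properties.*

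1. *Assumption 2.1 holds for all cases $X(x)$, and $1\le Z\le T^2$.*
2. *If $\|x\|_\infty\le n$, then $|f_{\vartheta(s)}(X(x))-F(x)|\le2^{-n}$.*
3. *With probability at least $\mu/2$, we have $f_{\vartheta(s)}(X(x))\ge21+\tau/4$.*

Let $\mathcal D_s$ be the joint law of the case $X(x)$ and its sentence under $\vartheta(s)$. Let $\mathcal D_\varnothing$ be the corresponding law under $\vartheta=0$, for which $f\equiv21$.

### 3.2 Generating the Dataset from LWE Samples

**Proposition 3.2.** *A randomized procedure takes a number $\hat\rho\in[\frac12,1]$ and a stream of samples, and outputs $T$ cases with sentences in time $\mathrm{poly}(m,T)$. It has the following properties.*

1. *For a uniform stream, the output is within total variation $o(1)$ of $\mathcal D_\varnothing^{\otimes T}$.*
2. *For every short $s$ there is $\rho\in[\frac12,1]$ such that, for an LWE stream with secret $s$ and $|\hat\rho-\rho|\le\beta$, the output is within total variation $o(1)$ of $\mathcal D_s^{\otimes T}$.*

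*Both error terms are uniform in $s$ and $\hat\rho$.*

The function $(1-\mathrm it)^{-d}$ is the characteristic function of a Gamma law. Hence $\Phi$ is an average of cosines, almost all of high frequency. One LWE sample supplies one noisy cosine of high frequency. The matrix $M$ acts as an erasure code, so the frequency need only be high in a small fraction of the blocks.

Turning LWE samples into Gaussian vectors with periodic labels, and then shaping their law by rejection sampling, follows [8, 18, 19]. The square-root effect of rare events appears in [9], and the role of vanishing moments in [10]. The step specific to our problem is the factorization (5) over erasure-coded blocks. It fits the hard function into model (1) with positive factors and a bounded mean.

## 4 Conclusion

Multiplying sentencing factors and adding them each lead to an easy prediction problem. Their legally prescribed combination does not. Under LWE, an efficient algorithm needs further assumptions on the weights or the cases in order to have logarithmic regret with polynomial dependence on the number of features. Bounded factors suffice for any fixed accuracy gap, but only if the predictor may give up its interpretation.

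These are worst-case results, and they do not assert that any existing court dataset is hard. In Theorem 2.5 the two factors offset each other over a polynomially large range, and the constant in Theorem 2.8 is small. We do not know whether bounded factors permit time polynomial in both $m$ and $1/\epsilon$. Nor do we know whether regret $\mathrm{poly}(m)\sqrt T$ is efficiently attainable under Gaussian noise.

## A Proof of Main Theorems

### A.1 The accuracy metric and the upper bounds

**Lemma A.1.** *The map $\psi$ is well defined, increasing and bi-Lipschitz on $I$. Uniformly in $f\in I$ and $t\in[6,36]$, we have $r(t,f)-r(\psi(f),f)\asymp(t-\psi(f))^2$.*

*Proof.* For $6<t<36$, put

$$
H(t,f)=\partial_tr(t,f)=\int\frac{\operatorname{sgn}(t-x)}{S(x)}\,h(x-f)\,dx .
$$

Then $\partial_tH=2h(t-f)/t$ lies between two positive constants.

Each of the two atoms of $P_f$ has mass at most $0.15$. Also $\mathbb E[y^{-1};6<y<36]\ge0.03$: this expectation equals $(\ln6)/40$ under (P), and is at least $\mathbb P(|\varepsilon|<8)/30$ under (G). Hence $H(6+,f)<0<H(36-,f)$. The minimizer is therefore unique and interior, and the quadratic estimate follows.

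The function $\ell=-h'/h$, defined almost everywhere, is nondecreasing and nonconstant. At $t=\psi(f)$ we have $H=0$, so

$$
\partial_fH=\int\frac{\operatorname{sgn}(t-x)}{S(x)}\big[\ell(x-f)-\ell(t-f)\big]h(x-f)\,dx<0 .
$$

By the implicit function theorem, $\psi'$ is continuous and positive on the compact interval $I$. ∎

Conditioning on $\mathcal F_k$ now gives (2). We also use that $G'(f)=P_f((6,36))\in[0.7,1]$ for $f\in[19,23]$.

**Lemma A.2.** *Suppose that $\|\theta\|,\|\phi_k\|\le B$, $\phi_k^\top\theta\in\lambda([19,23])$ and $|\phi_k^\top\theta-\lambda(f_k)|\le\delta_0$ for all $k$. Then Algorithm 1 has $\mathrm{Reg}(T)=O(N\log(BT)+\delta_0^2T)$.*

*Proof.* Put $e_k=\phi_k^\top(\theta-\theta_k')$, $\Delta_k=\lambda(f_k)-\lambda(\hat f_k)$ and $u_k=y_{k+1}-G(\hat f_k)$. The projection does not increase the distance to $\theta$. Expanding the update therefore gives

$$
\|\theta-\hat\theta_{k+1}\|_{V_k}^2\le\|\theta-\hat\theta_k\|_{V_{k-1}}^2+e_k^2-6e_ku_k+9u_k^2\,\phi_k^\top V_k^{-1}\phi_k .
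$$

We have $\mathbb E[u_k\mid\mathcal F_k]=\gamma_k\Delta_k$ with $\gamma_k\in[0.7,23]$, and $|e_k-\Delta_k|\le\delta_0$. Hence

$$
\mathbb E[6e_ku_k-e_k^2\mid\mathcal F_k]\ge2.2\Delta_k^2-138\delta_0|\Delta_k|-2\delta_0^2\ge\Delta_k^2-O(\delta_0^2).
$$

Moreover, $|u_k|\le30$, $\|\theta\|_{V_0}\le1$, and

$$
\sum_{k\le T}\phi_k^\top V_k^{-1}\phi_k=\sum_{k\le T}\Big(1-\frac{\det V_{k-1}}{\det V_k}\Big)\le\ln\frac{\det V_T}{\det V_0}\le N\ln(1+TB^4).
$$

Summing over $k$ bounds $\sum_k\mathbb E\Delta_k^2$. Since $|\hat y_{k+1}-\psi(f_k)|=O(|\Delta_k|)$, the claim follows from (2). ∎

*Proof of Theorem 2.4.* (1) The map $\vartheta\mapsto f_\vartheta(X)$ is $2^{O(m)}$-Lipschitz on the parameter box. So a grid of $2^{O(m(m+\log T))}$ points contains a parameter $\vartheta'$ with $|f_{\vartheta'}-f_\vartheta|\le1/T$ on all cases. Treat each grid point as an expert predicting $G(\pi_I(f_{\vartheta'}(X_k)))$.

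For squared loss on a bounded interval, the exponentially weighted average $\hat G_k$ exceeds the total loss of each expert by at most a constant times the logarithm of the number of experts [20, §3.3]. Taking expectations gives $\sum_k\mathbb E(\hat G_k-G(f_k))^2=O(m(m+\log T))$. Predict $\psi(G^{-1}(\hat G_k))$ and apply (2).

(2) If $z_k\equiv0$, take $\lambda=\mathrm{id}$ and $\phi=a(1,v)$. If $v_k\equiv0$, take $\lambda=\ln$ and $\phi=(\ln a,1,z)$; here Assumption 2.1 forces $1+\eta\ge2^{-m-1}$. In both cases Lemma A.2 applies with $\delta_0=0$ and $B=O(m)$.

(3) Replace $Z=\exp\big(\sum_iz^{(i)}\ln(1+p_i)\big)$ by the Taylor polynomial of the exponential of degree $D$. Since $aA=f/Z\le22\kappa$, this changes $f$ by at most

$$
\delta_0=22\kappa^2(\ln\kappa)^{D+1}/(D+1)! .
$$

The result is linear in $\phi=a(1,v)\otimes(1,z)^{\otimes D}$, with coefficients of magnitude at most $2$. Some $D=O(\log(\kappa/\epsilon))$ makes $\delta_0^2$ a sufficiently small multiple of $\epsilon$, and in particular at most $1$. Apply Lemma A.2 with $\lambda=\mathrm{id}$, $N=(m+1)^{D+1}$ and $B=36\sqrt N$. ∎

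### A.2 The lower bound for arbitrary predictors

*Proof of Proposition 3.1.* If $\|x\|_\infty>n$, replace $x$ by $0$. Then round $x$ to $n^2$ binary places, which changes $F$ by at most $n^{O(1)}2^{-n^2}$. Put

$$
E=1+\lceil d\log_2(1+n^{2K+12})\rceil .
$$

Write (5) as $F=21Z^*A^*$, where $Z^*=\prod_l2^E(1+t_l^2)^{-d}$ and $A^*$ is $2^{-gE}$ times the bracket.

*The multiplicative factor.* For each block $l$ and each $u\in\mathbb Z^g$ with $\|u\|_\infty\le n^4$, we have $n^K|\langle u,x_l\rangle|\le n^{K+6}$. Therefore

$$
L_{l,u}=E-d\log_2\big(1+n^{2K}\langle u,x_l\rangle^2\big)\in[0,E].
$$

Approximate $L_{l,u}$ within $2^{1-n^2}$ by a weighted sum of $E+n^2$ bits. The first $E$ bits have place value $1$, and the others have place values $2^{-1},\dots,2^{-n^2}$. These bits, for all $(l,u)$, are the features $z$. Their number is $g(2n^4+1)^g(E+n^2)\le m$.

Give a bit of place value $b$ the weight $p=2^b-1$ if $u=w_l$, and the weight $0$ otherwise. Then all $p_i\in[0,1]$ and $Z=Z^*(1+O(g2^{-n^2}))$. Since $2K+13\le12C$, we also have

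$$
1\le Z\le2^{g(E+1)}\le n^{(2K+13)dg}\le T^2 .
$$

*The additive factor.* Put $\sigma=s/n^2\in[-1,1]^n$. Each $t_l$ is a linear form in $\sigma$. Its coefficients depend only on $x$, and their absolute values sum to at most $2g^3n^{K+4}\le n^{K+6}$. The sum of the absolute values of the coefficients of a polynomial is submultiplicative. Hence $A^*$ is a polynomial in $\sigma$ of degree at most $2dg$, with coefficients in $(-1,1)$ that are computable from $x$.

The features $v$ are the first $n^2$ binary digits of the positive part and of the negative part of each coefficient. Their number is at most $2n^2(n+1)^{2dg}\le m$. The $j$-th digit receives the weight $\pm2^{-j}$ times the corresponding monomial in $\sigma$, with the sign of its part. Put $\eta=-1$. Then all $|q_j|\le1$ and $|A-A^*|\le m2^{-n^2}$.

Pad both feature lists with zeros. The total error in $21ZA$ is at most $(n^{O(1)}+O(mT^2))2^{-n^2}\le2^{-n}$. Since $F\in[20.5,21.5]$, parts 1 and 2 follow.

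*The signal.* The variables $t_l$ in (4) are independent centered Gaussians with standard deviation at most $\sqrt g\,n^{K+4}$. Each satisfies $|t_l|\le1/(2dg)$ with probability $\Omega(d^{-1}g^{-3/2}n^{-K-4})\ge n^{-K-5}$. If all of them do, the complex product in (4) has modulus at least $e^{-1/8}$ and argument at most $1/2$ in absolute value. Thus $\mathbb P(\Phi\ge1/2)\ge\mu$. Finally, $\mathbb P(\|x\|_\infty>n)\le2g^2e^{-n^2/2}\le\mu/2$, which gives part 3. ∎

For Proposition 3.2 we need three lemmas. The first expands the likelihood in powers of the signal.

**Lemma A.3.** *There are a rational constant $\tau\in(0,\frac12]$ and functions $c_j$ with $|c_j|\le\frac12$ such that*

$$
\frac{dP_{21+\tau u}}{dP_{21}}(y)=1+\sum_{j\ge1}2^{-j}c_j(y)u^j\qquad(|u|\le1).
$$

*Under (P), $c_j=0$ for all $j\ge2$.*

*Proof.* Under (P), for $|u|\le1$, the law $P_{21+u}$ has density $1/40$ on $(6,36)$, an atom $1/8-u/40$ at $6$, and an atom $1/8+u/40$ at $36$. It is affine in $u$, and $\tau=1/2$ works.

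Under (G), $dP_{21+u}/dP_{21}$ equals $\exp\big((u(y-21)-u^2/2)/11.70\big)$ on $(6,36)$, and is a ratio of Gaussian tail probabilities at the endpoints. These are entire functions of $u$. They are bounded on the complex unit disc by a constant $C_0\ge1$, uniformly in $y$. Cauchy's estimate gives the claim for $\tau\le1/(4C_0)$. ∎

The second lemma writes each power as an average of cosines. Let $\nu_j$ be the law of

$$
\omega=n^K\sum_{i=1}^j\zeta_i\gamma^{(i)}\in\mathbb R^g .
$$

Here the $\zeta_i$ are uniform signs, the coordinates of the $\gamma^{(i)}$ have the Gamma density $u^{d-1}e^{-u}/(d-1)!$, and all of these variables are independent. Call $\omega$ *good* if at least $g_0=\lceil n/g\rceil$ of its coordinates satisfy $|\omega_l|\ge n$. Write

$$
\Theta_\omega(x)=\sum_l\omega_l\langle w_l,x_l\rangle .
$$

**Lemma A.4.** *We have $\Phi(x)^j=\mathbb E_{\omega\sim\nu_j}\cos\Theta_\omega(x)$. If $j=1$ or $d=1$, then $\omega\sim\nu_j$ is good with probability at least $1-\beta$.*

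*Proof.* The Gamma characteristic function is $(1-\mathrm it)^{-d}$. Averaging over the sign gives $\mathbb E\exp(\mathrm i\zeta_1\sum_l\gamma^{(1)}_lt_l)=\Phi(x)$. Independence then gives the identity for every $j$.

If $j=1$, the events $|\omega_l|<n$ are independent, and each has probability at most $n^{(1-K)d}$. If $d=1$, condition on everything except $\gamma^{(1)}$. The events are then independent, and each has probability at most $2n^{1-K}$, because the exponential density is at most $1$. In both cases, a union bound shows that $\omega$ fails to be good with probability at most

$$
2^g\big(2n^{1-K}\big)^{d(g-g_0)} .
$$

Since $g_0\le g/K+1$, we have $(K-1)(g-g_0)\ge(K-2)g$ for large $n$. The bound is thus at most $4^{dg}n^{-(K-2)dg}\le\beta$. ∎

The third lemma produces a cosine of any good frequency. The law of its Gaussian input is essentially the same for all such frequencies.

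**Lemma A.5.** *From a good $\omega$ and one sample $(\alpha,b)$, one can generate a pair $(x,\xi)$ with $|\xi|\le1$ and the following properties. The density of $x$ is within a factor $1\pm2^{-n}$ of the standard Gaussian density. For a uniform sample, $\mathbb E[\xi\mid x]=0$. For an LWE sample with short secret,*

$$
\mathbb E[\xi\mid x]=\rho\cos\Theta_\omega(x),
$$

*where $\rho\in[\frac12,1]$ depends on $s$ but not on $\omega$ or $x$.*

*Proof.* Put $\xi=\cos(2\pi b/Q)$, $J=\lfloor Q/2\rfloor$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Form $\theta\in\mathbb T^n$ by adding to each coordinate of $2\pi\alpha/Q$ an independent variable with density $\mathcal K/2\pi$, where

$$
\mathcal K(u)=\sum_{|j|<J}(1-|j|/J)e^{\mathrm iju}\ge0
$$

is the Fejér kernel. For integers $|j|<J$, orthogonality of characters gives

$$
\frac1Q\sum_{k\in\mathbb Z_Q}\mathcal K(u-2\pi k/Q)\,e^{2\pi\mathrm ijk/Q}=(1-|j|/J)e^{\mathrm iju}.
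$$

Taking $j=0$ shows that $\theta$ is uniform. For an LWE sample, taking $j=s_i$ in coordinate $i$ and using the symmetry of $\chi$ gives

$$
\mathbb E[\xi\mid\theta]=\rho\cos\langle\theta,s\rangle,\qquad
\rho=\mathbb E\cos(2\pi e/Q)\prod_{i=1}^n(1-|s_i|/J)=1-O(1/n).
$$

For a uniform sample, this conditional mean is zero.

We next generate $x$ from $\theta$. Write $x'=(\omega_lx_l)_{l\le g}\in\mathbb R^{g^2}$. Since $\omega$ is good, we can choose a set $\mathcal J$ of $n$ coordinates, all in blocks with $|\omega_l|\ge n$. Draw the coordinates of $x$ outside $\mathcal J$ independently from $N(0,1)$. Then draw $\upsilon\in\mathbb T^{\mathcal J}$ uniformly among the solutions of

$$
M_{\mathcal J}^\top\upsilon=\theta-M_{\mathcal J^c}^\top x'_{\mathcal J^c}\pmod{2\pi},
$$

where the subscripts select rows. To do so, add $2\pi$ times a uniform element of $\{0,\dots,|\det M_{\mathcal J}|-1\}^n$ to the right side, and solve over $\mathbb R$.

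The integer matrix $M_{\mathcal J}^\top$ is nonsingular, so it defines a surjective endomorphism of the torus with finite kernel. A uniform preimage of a uniform point is uniform. Hence $\upsilon$ is uniform and independent of $x_{\mathcal J^c}$.

Finally, draw each coordinate of $x$ in $\mathcal J$ from $N(0,1)$, conditioned on the corresponding coordinate of $x'$ being congruent to that of $\upsilon$. This is a discrete Gaussian on an arithmetic progression. For a standard Gaussian variable $U$, the density of $\omega_lU \bmod 2\pi$ relative to the uniform law is

$$
1+2\sum_{j\ge1}e^{-j^2\omega_l^2/2}\cos(ju),
$$

which is $1\pm3e^{-n^2/2}$ when $|\omega_l|\ge n$. Multiplying over the $n$ coordinates in $\mathcal J$ proves the claim about the density of $x$.

By construction, $\theta=M^\top x'$ modulo $2\pi$. So $x$ determines $\theta$, and $\langle\theta,s\rangle=\Theta_\omega(x)$ modulo $2\pi$. Given $\theta$, the vector $x$ is independent of $\xi$. The conditional means follow. ∎

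*Proof of Proposition 3.2.* Produce each of the $T$ outputs by repeating the following trial until it accepts.

1. Draw $y\sim P_{21}$. Independently, draw $j\ge1$ with probability $2^{-j}$, and then $\omega\sim\nu_j$.
2. If $\omega$ is good, obtain $(x,\xi)$ from a fresh sample by Lemma A.5. Otherwise draw a standard Gaussian $x$ and put $\xi=0$.
3. With probability $\frac12\big(1+c_j(y)\xi/\hat\rho\big)\in[0,1]$, accept and output $(X(x),y)$.

Consider an LWE stream with $|\hat\rho-\rho|\le\beta$. Relative to the product of the Gaussian law and $P_{21}$, the unnormalized density of an accepted pair $(x,y)$ is

$$
\frac12\Big(1+\frac{\rho}{\hat\rho}\sum_{j\ge1}2^{-j}c_j(y)\,\mathbb E_{\nu_j}\big[\mathbf 1_{\{\omega\text{ good}\}}\cos\Theta_\omega(x)\big]+O(2^{-n})\Big).
$$

Under (G) we have $d=1$, and under (P) only $j=1$ contributes. In both cases Lemma A.4 removes the indicator at a cost of $O(\beta)$. By Lemma A.3, the density is therefore

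$$
\frac12\Big(\frac{dP_{F(x)}}{dP_{21}}(y)+O(\beta)\Big),
$$

uniformly in $(x,y)$.

The likelihood ratio is at least $1/2$ and integrates to $1$. So a trial accepts with probability $1/2+O(\beta)$. An accepted pair has density $1+O(\beta)$ relative to the law in which $x$ is Gaussian and $y\sim P_{F(x)}$. Its Kullback–Leibler divergence from that law is thus $O(\beta^2)$. By Pinsker's inequality, the total variation error for $T$ independent pairs is $O(\beta\sqrt T)=o(1)$.

The map $f\mapsto P_f$ is Lipschitz in total variation. By Proposition 3.1, replacing $F(x)$ with $f_{\vartheta(s)}(X(x))$ costs a further $O(T2^{-n})=o(1)$. This proves part 2. For a uniform stream the sum over $j$ vanishes, and the same argument proves part 1.

The procedure has been described with real numbers, of which an efficient predictor reads only $\mathrm{poly}(m,T)$ digits. Every draw is made from an explicit one-dimensional density or mass function. Working with $\mathrm{poly}(m,T)$ digits, and truncating $j$ and the number of trials per output at $n$, adds total variation error $o(1)$. This gives the stated running time. ∎

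*Proof of Theorem 2.5.* Under (G) we have $d=1$, and (3) gives $\mu T=\sqrt T/m^{3/2}$. Under (P), choose $d>(C+3)/(2\delta)$, and note that $\mu=m^{-(C+3)/(2d)}$. In both cases the claimed lower bound is $o(\mu T)$.

Suppose the theorem fails. Then the predictor has $\mathrm{Reg}(T)=o(\mu T)$ on $\mathcal D_\varnothing$ and on $\mathcal D_s$, uniformly over short $s$. Consider the statistic

$$
W=\sum_{k=1}^T\big(\hat y_{k+1}-\psi(21)\big)^2,
$$

and put $c_*=(\psi(21+\tau/4)-\psi(21))^2>0$.

Under $\mathcal D_\varnothing$, equation (2) and Markov's inequality give $W<c_*\mu T/10$ with probability $1-o(1)$.

Under $\mathcal D_s$, at least $\mu T/4$ cases have $f_k\ge21+\tau/4$ with probability $1-o(1)$. This follows from Proposition 3.1 and Chebyshev's inequality, since $\mu T\to\infty$. Using (2) and Markov's inequality again, we have with probability $1-o(1)$ that

$$
W\ge\frac12\sum_k\big(\psi(f_k)-\psi(21)\big)^2-\sum_k\big(\hat y_{k+1}-\psi(f_k)\big)^2>\frac{c_*\mu T}{10}.
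$$

We now build an LWE distinguisher. For each $\hat\rho$ in a grid of mesh $\beta$ in $[\frac12,1]$, generate $n$ independent datasets by Proposition 3.2 and run the predictor on each. Answer "LWE" if, for some $\hat\rho$, a majority of the runs have $W>c_*\mu T/10$.

For a uniform stream, each grid point triggers this answer with probability $2^{-\Omega(n)}$, and there are $2^{o(n)}$ grid points. For an LWE stream, the secret is short with probability $1-o(1)$, because $\mathbb E\|s\|_1=O(n^{3/2})$. A grid point within $\beta$ of $\rho$ then triggers the answer with probability $1-o(1)$. The running time is $\mathrm{poly}(m,T)/\beta=2^{O(\sqrt n\log n)}$, contradicting Assumption 2.3.

The last sentence of the theorem follows by taking $C$ large in terms of $\delta$ and the degree of the polynomial in $m$. ∎

### A.3 The lower bound for interpretable predictors

We use Håstad's theorem [21]. For formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than $9/10$ of the clauses.

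*Proof of Theorem 2.8.* Given such a formula, introduce one index for each literal $\ell$, of either sign, and one index $(\mathcal C,\ell)$ for each occurrence of a literal $\ell$ in a clause $\mathcal C$. Let $m$ be the number of indices, and identify $z$ and $v$ with sets of indices.

To each clause $\mathcal C$ attach fifteen cases, listed as $(a,z,v)$.

- Four *group cases* $(10.5,\varnothing,\Gamma)$. Here $\Gamma$ is either the set of the three occurrences in $\mathcal C$, or a set $\{\ell,\bar\ell\}$ with $\ell\in\mathcal C$.
- Nine *conflict cases* $(21,\Gamma,\Gamma)$. For each $\ell\in\mathcal C$, put $i=(\mathcal C,\ell)$ and $j=\bar\ell$, and take $\Gamma=\{i\}$, $\{j\}$ and $\{i,j\}$.
- Two *calibration cases* $(20.79,\varnothing,\varnothing)$ and $(21.21,\varnothing,\varnothing)$.

Draw i.i.d. cases by choosing a uniform clause and then one of its fifteen cases uniformly. Draw the sentence from $P_a$ for a calibration case, and from $P_{21}$ otherwise. This requires no knowledge of a satisfying assignment.

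Suppose the formula is satisfiable. Select the true literals of a satisfying assignment, and one occurrence of a true literal in each clause. Put $(p_i,q_i)=(-\frac12,1)$ for selected indices, $(p_i,q_i)=(0,0)$ for the others, and $\eta=0$. Each group contains exactly one selected index, and each conflict set contains at most one. So $f=21$ on all group and conflict cases. The data therefore follow (1) and meet all restrictions of the theorem.

Now fix any weights $\hat\vartheta$ and any nondecreasing $\Psi$. Call an index $i$ *active* if $\hat q_i>(1+\hat\eta)/4$. Decode an assignment by making a variable true exactly when its positive literal is active. Put

$$
\Delta=\tfrac12\min\{\psi(21)-\psi(20.79),\ \psi(21.21)-\psi(21)\}>0 .
$$

Say that a clause *passes* if, on each of its fifteen cases, the prediction differs from $\psi(f)$ by less than $\Delta$. We claim that the decoded assignment satisfies every clause that passes.

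For such a clause, monotonicity of $\Psi$ gives

$$
20.79(1+\hat\eta)<f_{\hat\vartheta}(X)<21.21(1+\hat\eta)
\tag{6}
$$

on each of its group and conflict cases. In particular, $1+\hat\eta>0$. Put $\tilde q_i=\hat q_i/(1+\hat\eta)$. For a group $\Gamma$, inequality (6) gives $\sum_{i\in\Gamma}\tilde q_i>0.98$. Since $|\Gamma|\le3$, every group contains an active index.

For a conflict pair $\{i,j\}$, divide its value in (6) by the values for $\{i\}$ and $\{j\}$. The multiplicative weights cancel, leaving

$$
1-\frac{\tilde q_i}{1+\tilde q_i}\cdot\frac{\tilde q_j}{1+\tilde q_j}
=\frac{1+\tilde q_i+\tilde q_j}{(1+\tilde q_i)(1+\tilde q_j)}>\frac{0.99}{1.01^2}>0.97 .
$$

If both indices were active, the left side would be below $24/25$. So some occurrence $(\mathcal C,\ell)$ is active, the literal $\bar\ell$ is inactive, and hence $\ell$ is active. Whatever its sign, $\ell$ is true in the decoded assignment. This proves the claim.

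Suppose the assignment decoded from $\hat\vartheta_k$ satisfies at most $9/10$ of the clauses. The next case is independent of $(\hat\vartheta_k,\Psi_k)$, so with conditional probability at least $1/150$ its prediction differs from $\psi(f_k)$ by at least $\Delta$. By Lemma A.1, the conditional excess risk is then at least a positive constant. Choose $\epsilon_0$ so that this constant is at least $2\epsilon_0$ for both noise laws.

If $\mathrm{Reg}(T)\le\epsilon_0T$, Markov's inequality shows that, with probability at least $1/2$, one of the $T$ decoded assignments satisfies more than $9/10$ of the clauses. Accept exactly when this happens. This polynomial-time test never accepts a formula of the second kind in Håstad's theorem. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
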